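# Under-relaxation destabilizes double-inertial bilevel optimization: A sharp step-size law

Claude

*Autonomous unpublished manuscript*

**Abstract:** The double-inertial method of Suantai and Janngam for convex bilevel optimization averages the output of two forward–backward steps with the current point, and then extrapolates as FISTA does. We ask whether FISTA-type momentum tolerates this averaging, and show that in general it does not. Let $\gamma$ be the averaging weight, $\delta\in(-1/3,1)$ the second inertial coefficient, and $L_f$ the smoothness constant. With one forward–backward step per iteration, the critical step size is
$$\left(\frac{2(1+2\delta)(1+3\delta)}{(1+\delta)^3}+o(1)\right)\frac{\gamma}{L_f}\qquad\text{as }\gamma\to0 .$$
Below it, Nesterov-type schedules give strong convergence to the bilevel solution and an inner-level error $o(1/n^2)$, with no safeguard on the momentum. Above it, every schedule with the same limits cycles on a convex problem in $\mathbb R^5$. In particular, under-relaxed FISTA can fail at the step size $1/L_f$. With two forward–backward steps and small $\gamma$, no step size prevents cycling. We also give an explicit sufficient condition for acceleration, which covers two steps of size $1/L_f$ with $\gamma=0.9$ and $\delta=0$.

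**Keywords:** convex bilevel optimization; double-inertial algorithm; FISTA; forward–backward splitting; periodic orbit; relaxation; strong convergence

**Mathematics Subject Classification:** 47J25, 65K10, 90C25

## 1. Introduction

When an iterative solver oscillates, a common remedy is to average each new point with the old one. This paper shows that, for accelerated proximal gradient methods, the remedy can itself cause permanent oscillation.

We work with the convex bilevel problem
$$\min_{x\in S_*}\varphi(x),\tag{1.1}$$
whose feasible set is
$$S_*=\operatorname{argmin}_{x\in H}\{F(x):=f(x)+g(x)\}.\tag{1.2}$$
Here $H$ is a real Hilbert space, $\varphi$ is smooth and strongly convex, $f$ is convex with an $L_f$-Lipschitz gradient, and $g$ is convex and possibly nonsmooth. For a step size $c>0$, the set $S_*$ consists of the fixed points of $T=\operatorname{prox}_{cg}(I-c\nabla f)$.

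Sabach and Shtern [3] solved (1.1) by combining $T$ with the viscosity scheme of Moudafi [2], and Shehu et al. [4] added inertia. For (1.2) alone, FISTA [6] uses the momentum of Nesterov [5] to reach the rate $O(1/n^2)$. Attouch and Peypouquet [7] obtained $o(1/n^2)$ with slightly stronger damping. Recently, Shehu [8] proved that a Tikhonov term of size $1/n^2$ preserves this rate and gives strong convergence to the projection of an anchor onto $S_*$. Two-step extrapolation with a negative second coefficient was studied by Iyiola and Shehu [9].

The DIPGM-VA algorithm of Suantai and Janngam [1] joins several of these ingredients. It is the case $m=2$ of
$$\begin{cases}w_n=x_n-\alpha_n\nabla\varphi(x_n),\\ z_n=(1-\gamma_n)x_n+\gamma_nT^mw_n,\\ x_{n+1}=z_n+\theta_n(z_n-z_{n-1})+\delta_n(z_{n-1}-z_{n-2}).\end{cases}\tag{1.3}$$
The extrapolation comes last, on the model of FISTA, and the experiments in [1] allow $\theta_n+\delta_n\to1$. The convergence theorem in [1], however, requires $\sup\gamma_n<1$ and a safeguard that forces the inertial terms to vanish. This suggests a question: *does FISTA-type momentum survive the averaging in the second line of (1.3)?*

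There are good reasons to expect that it does. Take $m=1$. If $g=0$, averaging with weight $\gamma$ only replaces $c$ by $\gamma c$. If $f=0$, it produces a gradient step on a Moreau envelope. It is also harmless on quadratic problems (Remark 3.4).

The results known to us leave the question open. Iutzeler and Hendrickx [10] and Attouch and Cabot [11] studied relaxation and inertia for averaged operators and monotone inclusions. With Nesterov-type momentum, the conditions in [11] make the relaxation tend to zero. The theorems in [6–8] have $m=1$, $\gamma_n=1$ and $\delta_n=0$. For $g=0$, Khaled et al. [12] accelerated a block of several gradient steps, but their outer parameter scales only an auxiliary sequence.

Let $\gamma_n\to\gamma$, $\delta_n\to\delta$ and $\theta_n+\delta_n\to1$. Our contributions are the following.

(i) For $m=1$ and $\gamma\to0$, we find the sharp boundary between acceleration and cycling. It is $cL_f\sim\Theta(\delta)\gamma$, where
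$$\Theta(\delta)=\frac{2(1+2\delta)(1+3\delta)}{(1+\delta)^3}.$$
For relaxed FISTA this reads $c\sim2\gamma/L_f$, so stronger averaging requires a *smaller* step.

(ii) For $m=2$ and small $\gamma$, we prove that cycling occurs at every step size.

(iii) For general $\gamma$, we give an explicit condition for strong convergence with rate $o(1/n^2)$. This carries the conclusions of [8] over to relaxed double-inertial schemes with a general outer objective.

(iv) We show that a coefficient $\delta<-1/3$ allows cycling for every $\gamma$ and every step size.

The proofs build on three known ideas. The time-weighted energy follows Su et al. [13] and [7, 8]. The exponentially averaged subgradient inequalities in Step 4 form a multiplier of Zames–Falb type [14], a tool used in optimization by Lessard et al. [15]. Cycles on roots of unity are due to Goujaud et al. [16], and mixtures of frequencies appear there and in [17].

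Section 2 contains the auxiliary lemmas, and Section 3 states and proves the main theorem. Section 4 applies it to the parameters of [1], and Section 5 concludes.

## 2. Preliminaries

Put $\varepsilon=cL_f$. Replacing $(f,g)$ by $(cf,cg)$, we assume in all proofs that **$c=1$ and $\nabla f$ is $\varepsilon$-Lipschitz**. We write $\Delta u_n=u_n-u_{n-1}$ for any sequence, and set
$$F_*=\min F,\qquad \Phi=m(F-F_*),\qquad \kappa_1=\varepsilon,\qquad\kappa_2=\frac{1+2\varepsilon}{4}.$$

**Lemma 2.1.** [18] *For all $u,w\in H$,*
$$f(u)\ge f(w)+\langle\nabla f(w),u-w\rangle+\tfrac1{2\varepsilon}\|\nabla f(u)-\nabla f(w)\|^2 .$$
*Consequently, $\langle\nabla f(u)-\nabla f(w),u-w\rangle\ge\varepsilon^{-1}\|\nabla f(u)-\nabla f(w)\|^2$.*

For $m=1$, the next lemma is the basic inequality of [6].

**Lemma 2.2.** *Let $m\in\{1,2\}$, $\varepsilon\le3/2$, $p=T^mw$ and $r=w-p$. Then*
$$\Phi(p)\le\Phi(u)+\langle r,p-u\rangle+\tfrac{\kappa_m}2\|r\|^2\quad\text{for all }u\in H.$$

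*Proof.* Let $y=Tw$ and $r'=w-y$, so that $r'-\nabla f(w)\in\partial g(y)$. Add this subgradient inequality to Lemma 2.1 for the pairs $(u,w)$ and $(w,y)$. We obtain
$$F(y)\le F(u)+\langle r',y-u\rangle+\tfrac\varepsilon2\|r'\|^2-\tfrac1{2\varepsilon}\left(\|\nabla f(y)-\nabla f(w)+\varepsilon r'\|^2+\|\nabla f(w)-\nabla f(u)\|^2\right).$$
This settles $m=1$.

For $m=2$, put $r''=y-p$ and add the two instances of this inequality in which $(w,u)$ is replaced by $(y,u)$ and by $(y,y)$. The three vectors
$$\nabla f(y)-\nabla f(w)+\varepsilon r',\qquad\nabla f(w)-\nabla f(u),\qquad\nabla f(u)-\nabla f(y)$$
sum to $\varepsilon r'$, so their squared norms sum to at least $\varepsilon^2\|r'\|^2/3$. Hence
$$\begin{aligned}\Phi(p)-\Phi(u)-\langle r,p-u\rangle&\le\langle r',r''\rangle+\tfrac\varepsilon3\|r'\|^2-(1-\varepsilon)\|r''\|^2\\&=\tfrac{1+2\varepsilon}8\|r\|^2-\tfrac{3-2\varepsilon}{24}\|r'-3r''\|^2 .\qquad\square\end{aligned}$$

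**Lemma 2.3.** *Let $\delta_n\to\delta\in(-1/2,1)$, $\theta_n\to1-\delta$ and $t_n\to t\in[0,1)$. If*
$$z_n=t_nx_n+o(1),\qquad x_{n+1}=z_n+\theta_n\Delta z_n+\delta_n\Delta z_{n-1}+o(1),$$
*then $x_n\to0$ and $z_n\to0$.*

*Proof.* The limiting recursion has the monic characteristic polynomial $(1-t)\zeta^3+t(\zeta-1)^2(\zeta+\delta)$. A root $e^{i\omega}$ would require $e^{i\omega}\ne1$ and $e^{-i\omega}+\delta e^{-2i\omega}>0$. For $e^{i\omega}\neq1$, this number is real in only two cases. If $e^{i\omega}=-1$, it equals $\delta-1<0$. If $\cos\omega=-1/(2\delta)$, then $\delta\ge1/2$ and it equals $-\delta<0$.

By continuity from $t=0$, all roots lie in the open unit disc. The companion matrices are therefore eventually uniform contractions in a suitable norm, which proves the claim. □

**Lemma 2.4.** *Let $\psi:H\to\mathbb R$ be continuous and strongly convex, with $\min_{S_*}\psi=0$. Then $\inf_H(\psi+n\Phi)\to0$.*

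*Proof.* The infima are nonpositive. Suppose that $\psi(u_n)+n\Phi(u_n)\le-t<0$ along a subsequence. Then $\{u_n\}$ is bounded and $\Phi(u_n)\to0$. By weak lower semicontinuity, a weak cluster point $u$ lies in $S_*$ and has $\psi(u)\le-t$, a contradiction. □

## 3. Main results

We impose the same assumptions on the problem as [1].

(A1) $f$ is convex with an $L_f$-Lipschitz gradient, $g$ is proper, lower semicontinuous and convex, and $S_*\ne\emptyset$.

(A2) $\varphi$ is $\sigma$-strongly convex and has a Lipschitz gradient.

Let $x^*$ denote the unique solution of (1.1).

---

**Algorithm 1** Relaxed double-inertial method without a safeguard

**Initialization:** Choose $m\in\{1,2\}$, $c>0$ and $x_1\in H$. Set $z_{-1}=z_0=x_1$.

For $n\ge1$, perform the following steps.

**Step 1.** Compute
$$w_n=x_n-\alpha_n\nabla\varphi(x_n),\qquad p_n=T^mw_n,\qquad z_n=(1-\gamma_n)x_n+\gamma_np_n.$$

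**Step 2.** Compute
$$x_{n+1}=z_n+\theta_n(z_n-z_{n-1})+\delta_n(z_{n-1}-z_{n-2}).$$

---

Fix $\gamma\in(0,1]$ and $\delta\in(-1/2,1)$. We consider three conditions on the control sequences.

(C1) $\gamma_n\in(0,1]$, $\alpha_n\in[0,1)$, $\theta_n\ge0$, and $(\gamma_n,\alpha_n,\theta_n,\delta_n)\to(\gamma,0,1-\delta,\delta)$.

(C2) $\gamma_n\equiv\gamma$, $\delta_n=\delta+O(1/n)$, and $n(1-\theta_n-\delta_n)\to(1+\delta)\Lambda$ for some $\Lambda>3$.

(C3) $n^2\alpha_n\to\beta$ for some $\beta>0$.

**Remark 3.1.** Our $\alpha_n$ is the product $s\alpha_n$ of [1]. Condition (C1) allows the viscosity coefficients of [1], and it allows $\alpha_n\equiv0$. It therefore covers relaxed FISTA with any of its usual momentum sequences.

**Definition 3.2.** *The parameters $(m,\gamma,\delta,\varepsilon)$ are called:*

*(i) **accelerating** if, under (A1), (A2) and (C1)–(C3), every run with $cL_f\le\varepsilon$ satisfies $\|x_n-x^*\|\to0$ and $F(p_n)-F_*=o(1/n^2)$;*

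*(ii) **cycling** if, for every choice of sequences satisfying (C1), some run with $cL_f\le\varepsilon$ is asymptotic to a nonconstant periodic sequence lying outside $S_*$, on a problem satisfying (A1) with $\dim H\le5$ and $\varphi=\frac12\|\cdot\|^2$.*

The first property persists when $\varepsilon$ decreases, and the second persists when $\varepsilon$ increases.

**Theorem 3.3.** *Let $\gamma\in(0,1]$, $\delta\in(-1/2,1)$ and $\varepsilon>0$.*

*(a) Let $m=1$, $\delta>-1/3$ and $0<\vartheta<1$. There is $\gamma_0(\delta,\vartheta)>0$ such that, for $\gamma<\gamma_0$, the parameters are*
$$\text{accelerating if }\ \varepsilon\le(1-\vartheta)\Theta(\delta)\gamma,\qquad\text{cycling if }\ \varepsilon\ge(1+\vartheta)\Theta(\delta)\gamma .$$
*The cycling run can be chosen so that $\liminf F(p_n)>F_*$.*

*(b) Let $m=2$. There is $\gamma_1(\delta)>0$ such that the parameters are cycling for all $\gamma<\gamma_1$ and all $\varepsilon$.*

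*(c) For $m\in\{1,2\}$, the parameters are accelerating if $\varepsilon\le3/2$ and $\kappa_m<\gamma(1+3\delta)/(1+\delta)^2$.*

*(d) For $m\in\{1,2\}$ and $\delta<-1/3$, the parameters are cycling for all $\gamma$ and $\varepsilon$.*

*Proof.* Put
$$\mu=\frac\gamma{1+\delta},\qquad\ell=\frac{1+2\delta}{1+\delta}>0.$$
Then $\gamma(1+3\delta)/(1+\delta)^2=(2\ell-1)\mu$ and $\Theta(\delta)\gamma=2\ell(2\ell-1)\mu$. The letters $C$ and $\eta$ denote positive constants independent of $n$. Steps 1–4 prove the statements on acceleration, so in these steps $\ell>1/2$ and (C1)–(C3) hold. Steps 5–7 construct the cycles.

**Step 1: The kinetic energy.** Define
$$d_n=\Delta z_n,\qquad b_n=\Delta d_n,\qquad v_n=d_n-\tfrac\delta{1+\delta}b_n,\qquad r_n=w_n-p_n,\qquad\xi_n=\alpha_n\nabla\varphi(x_n).$$
We measure the deviation from the limiting recursion by
$$\pi_n=r_n+\gamma^{-1}(b_n+\delta b_{n-1}),\qquad\Pi_n=\|\pi_n\|^2+\|\xi_n\|^2+\|\xi_{n-1}\|^2 .$$
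For $n\ge2$,
$$x_n=z_n+\gamma(r_n+\xi_n),\qquad p_n=z_n-(1-\gamma)(r_n+\xi_n),\qquad\Delta v_n=\mu(\pi_n-r_n).\tag{3.1}$$
We have $d_n=v_n+\frac\delta{1+\delta}\Delta v_n+\frac{\delta^2}{(1+\delta)^2}\Delta b_n$ and
$$\langle\Delta v_n,\Delta b_n\rangle=\tfrac12\Delta\|b_n\|^2+\tfrac{1-\delta}{2(1+\delta)}\|\Delta b_n\|^2.$$
Therefore
$$\langle\Delta v_n,d_n\rangle\ge\tfrac12\Delta\left(\|v_n\|^2+\|d_n-v_n\|^2\right)+(\ell-\tfrac12)\|\Delta v_n\|^2 .$$
Set
$$K_n=\tfrac1{2\mu}\left(\|v_n\|^2+\|d_n-v_n\|^2\right)+\tfrac{1-\gamma}2\|r_n\|^2\ \ge\ \tfrac1{4\mu}\|d_n\|^2.$$
Using (3.1), we get
$$\langle r_n,\Delta p_n\rangle+\Delta K_n\le\langle\pi_n,d_n\rangle-\mu(\ell-\tfrac12)\|r_n\|^2-\tfrac{1-\gamma}2\|\Delta r_n\|^2+C\|r_n\|\sqrt{\Pi_n}.\tag{3.2}$$
Next, $b_n=-\delta b_{n-1}-\gamma(r_n-\pi_n)$. By convexity,
$$\|b_n\|^2\le|\delta|\|b_{n-1}\|^2+\tfrac{\gamma^2}{1-|\delta|}\|r_n-\pi_n\|^2.$$
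Multiplying by $2-|\delta|$ gives
$$\Delta\|b_n\|^2\le-(1-|\delta|)\|b_n\|^2+\tfrac{2\gamma^2}{1-|\delta|}\|r_n-\pi_n\|^2.\tag{3.3}$$

**Step 2: A dissipative energy implies acceleration.** Let $\varepsilon\le3/2$. Suppose that there are real numbers $E_n$ and $D_n\ge\|r_n\|^2+\|b_n\|^2$ such that
$$\begin{gathered}\Delta E_n\le\langle\pi_n,d_n\rangle-\eta D_n+C\Pi_n,\qquad E_n\ge\eta\|d_n\|^2,\\ \left|E_n-\Phi(p_n)-\tfrac1{2\mu}\|d_n\|^2\right|\le C\left(D_n+\sqrt{D_n}\,\|d_n\|\right).\end{gathered}\tag{3.4}$$
We claim that $x_n\to x^*$ and $n^2\Phi(p_n)\to0$.

Translate so that $x^*=0$ and $\varphi(0)=0$. Replace $E_n$ by $E_n+\frac\eta2D_n$ and halve $\eta$. The first inequality in (3.4) then holds with $S_n:=D_n+D_{n-1}$ in place of $D_n$, and $E_n\ge\eta(\|d_n\|^2+D_n)$. Put
$$J_n=n^2\Phi(p_n)+n^2\|d_n\|^2+\|z_n\|^2,\qquad N_n=1+J_n .$$
We write $\lesssim$ for an inequality that holds up to an additive error $o(1)(n^2S_n+N_n/n)$ as $n\to\infty$. Both $nS_n$ and $\sqrt{S_nN_n}$ are errors of this kind.

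The extrapolation step gives
$$\gamma\pi_n=-\gamma\xi_n-(1-\theta_{n-1}-\delta_{n-1})d_{n-1}-(\delta_{n-1}-\delta)b_{n-1}.$$
By (3.1) and (A2), $\|\xi_n\|\le Cn^{-2}(1+\|z_n\|+\|r_n\|)$ for large $n$. Hence (C2) and (C3) imply
$$n\pi_n=-\tfrac\Lambda\mu d_n-\tfrac\beta n\nabla\varphi(z_n)+O\big(\sqrt{S_n}\big)+o\big(\sqrt{N_n}/n\big),\qquad n^2\Pi_n\lesssim0.\tag{3.5}$$
Since $\Delta(n^2E_n)=(n-1)^2\Delta E_n+(2n-1)E_n$, relations (3.4) and (3.5) yield
$$\Delta(n^2E_n)\lesssim-\eta n^2S_n+2n\Phi(p_n)-\tfrac{\Lambda-1}\mu n\|d_n\|^2-\beta\langle\nabla\varphi(z_n),d_n\rangle.\tag{3.6}$$

Let $V_n=\frac n\mu\langle v_n,z_n\rangle+\frac{\Lambda-1}{2\mu}\|z_n\|^2$. We have
$$\Delta\big(n\langle v_n,z_n\rangle\big)=n\langle\Delta v_n,z_n\rangle+\langle v_{n-1},nd_n+z_{n-1}\rangle,\qquad v_{n-1}=d_n+O\big(\sqrt{S_n}\big).$$
After substituting (3.1) and (3.5), the multiples of $\langle d_n,z_n\rangle$ in $\Delta V_n$ cancel. Lemma 2.2 with $u=0$ and the convexity of $\varphi$ then give
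$$\begin{aligned}\Delta V_n&\lesssim-n\langle r_n,z_n\rangle-\tfrac\beta n\langle\nabla\varphi(z_n),z_n\rangle+\tfrac n\mu\|d_n\|^2\\&\lesssim-n\Phi(p_n)-\tfrac\beta n\varphi(z_n)+\tfrac n\mu\|d_n\|^2 .\end{aligned}$$
Fix $\lambda\in(2,\Lambda-1)$ and set $\mathcal L_n=n^2E_n+\beta\varphi(z_n)+\lambda V_n$. As $\Delta\varphi(z_n)\le\langle\nabla\varphi(z_n),d_n\rangle$, we obtain
$$\Delta\mathcal L_n\lesssim-\eta n^2S_n-(\lambda-2)n\Phi(p_n)-\tfrac{\Lambda-1-\lambda}\mu n\|d_n\|^2-\tfrac{\lambda\beta}n\varphi(z_n).\tag{3.7}$$

Lemma 2.4 applies to $\psi=\varphi-\frac\sigma4\|\cdot\|^2$, so $\psi(p_n)\ge-n\Phi(p_n)-o(1)$. By (3.1), $|\psi(z_n)-\psi(p_n)|\le C(N_n+n^2S_n)/n$. Thus
$$\varphi(z_n)\ge\tfrac\sigma4\|z_n\|^2-o(1)(N_n+n^2S_n).\tag{3.8}$$
We also have $\mathcal L_n-\beta\varphi(z_n)\le C(J_n+n^2S_n)$. For a small $\eta_1>0$, apply (3.8) to the portion $(\lambda-\eta_1)\beta\varphi(z_n)/n$ of the last term in (3.7). For large $n$ this gives
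$$\Delta\mathcal L_n\le-\tfrac{\eta_1}n\mathcal L_n-\eta_1n^2S_n+o(1/n).\tag{3.9}$$
Since $\sum1/n=\infty$, it follows that $\limsup\mathcal L_n\le0$.

The form $\|y\|^2+2\lambda\langle y,z\rangle+\lambda(\Lambda-1)\|z\|^2$ is positive definite. Taking $(y,z)=(nd_n,z_n)$ and using (3.4) and (3.8), we find $\eta_2>0$ with
$$\mathcal L_n\ge\eta_2J_n-Cn^2S_n-o(1).\tag{3.10}$$
Combining (3.9) and (3.10), there is $\eta_3\in(0,1)$ such that
$$(1-\eta_3+\eta_1/n)\mathcal L_n\le\mathcal L_{n-1}+o(1).$$
If $\liminf\mathcal L_n<0$, this forces $\mathcal L_n\to-\infty$ at least geometrically. However, $G_n=1+n^2E_n+\|z_n\|^2$ satisfies $N_n+|\mathcal L_n|\le CG_n$, and (3.6) gives $\Delta G_n\le CG_n/n$ for large $n$. So $|\mathcal L_n|$ grows at most polynomially.

We conclude that $\mathcal L_n\to0$. Then (3.9) gives $n^2S_n\to0$, and (3.10) gives $J_n\to0$. By (3.1), the claim follows.

**Step 3: Proof of (c).** Take
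$$E_n=\Phi(p_n)+K_n+t\|b_n\|^2,\qquad D_n=\|r_n\|^2+\|b_n\|^2.$$
Add Lemma 2.2 with $u=p_{n-1}$, inequality (3.2), and $t$ times (3.3). Because $\kappa_m/2<\mu(\ell-\frac12)$, Young's inequality gives the first condition in (3.4) for small $t>0$. The other two follow from the definition of $K_n$, so Step 2 applies.

**Step 4: Acceleration in (a).** For $m=1$, part (c) misses the sharp constant by the factor $2\ell$. We recover this factor with an energy that remembers all earlier subgradients of $g$.

Let $\varepsilon=\kappa\mu$, where $0<\kappa<2\ell(2\ell-1)$ is fixed. Choose $\nu\in(0,\ell-\frac12)$ with $\kappa<2\nu(1+2\nu)$, and put $\rho=\nu\mu$. Write
$$a_n=\nabla f(w_n),\qquad s_n=r_n-a_n\in\partial g(p_n),\qquad U_n=f(w_n)-\langle a_n,r_n\rangle+g(p_n)-F_*.$$
Then $0\le\Phi(p_n)-U_n\le\frac\varepsilon2\|r_n\|^2$. Lemma 2.1 and $\Delta g(p_n)\le\langle s_n,\Delta p_n\rangle$ give
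$$\Delta U_n\le\langle r_n,\Delta p_n\rangle-\langle\Delta a_n,r_{n-1}\rangle-\tfrac1{2\varepsilon}\|\Delta a_n\|^2.\tag{3.11}$$

Average the affine minorants $l_n=g(p_n)+\langle s_n,\cdot-p_n\rangle$ of $g$ by
$$\hat l_1=l_1,\qquad\hat l_n=\frac{\hat l_{n-1}+\rho l_n}{1+\rho}.$$
Let $\hat s_n$ be the slope of $\hat l_n$, and define
$$\Gamma_n=g(p_n)-\hat l_n(p_n)\ge0,\qquad e_n=s_n-\hat s_n,\qquad h_n=a_n+\hat s_n=r_n-e_n .$$
Then $\Delta\hat s_n=\rho e_n$ and $\Delta h_n=\Delta a_n+\rho e_n$. Moreover,
$$(1+\rho)\Gamma_n=g(p_n)-\hat l_{n-1}(p_n)\le\Gamma_{n-1}+\langle s_n-\hat s_{n-1},\Delta p_n\rangle=\Gamma_{n-1}+(1+\rho)\langle e_n,\Delta p_n\rangle.$$
Multiply by $\rho/(1+\rho)$ and add $\varepsilon^{-1}\|\Delta a_n\|^2\le\langle\Delta a_n,\Delta p_n+\Delta r_n\rangle$, which holds by Lemma 2.1. This gives
$$\tfrac\rho{1+\rho}(\Delta\Gamma_n+\rho\Gamma_n)+\tfrac1\varepsilon\|\Delta a_n\|^2\le\langle\Delta h_n,\Delta p_n\rangle+\langle\Delta a_n,\Delta r_n\rangle.\tag{3.12}$$

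Set
$$Q_n=\mu\|r_n\|^2+\mu\|e_n\|^2+\mu^{-1}\|\Delta a_n\|^2+\|\Delta r_n\|^2+\|b_n\|^2 .$$
Let $\mathrm{err}_n$ denote any term of modulus at most $C_0\sqrt\gamma\,Q_n+C\Pi_n$, where $C_0$ depends only on $\delta$ and $\nu$, while $C$ may also depend on $\gamma$. We use the relations
$$\begin{gathered}\|\Delta a_n\|+\|\Delta h_n\|\le(2+\nu)\sqrt{\mu Q_n},\qquad\Delta p_n=v_n+\tfrac\delta{1+\delta}b_n-(1-\gamma)(\Delta r_n+\Delta\xi_n),\\ \langle\Delta h_n,v_n\rangle=\Delta\langle h_n,v_n\rangle+\mu\langle h_n-\Delta h_n,r_n-\pi_n\rangle.\end{gathered}$$
They show that the right side of (3.12) equals
$$\Delta\langle h_n,v_n\rangle+\mu\langle h_n,r_n\rangle+\mathrm{err}_n.$$
Likewise, $\langle\Delta a_n,r_{n-1}\rangle=\langle\Delta a_n,r_n\rangle+\mathrm{err}_n$, and the last terms of (3.2) and (3.3) are of the form $\mathrm{err}_n$.

Now define
$$E_n=U_n+K_n+\|b_n\|^2+\tfrac12\|h_n\|^2-\nu\langle h_n,v_n\rangle+\tfrac{\nu\rho}{1+\rho}\Gamma_n .$$
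Add (3.2), (3.3), (3.11), $\nu$ times (3.12), and $\frac12\Delta\|h_n\|^2\le\langle\Delta a_n+\rho e_n,h_n\rangle$. The mixed terms combine as
$$-\langle\Delta a_n,r_n\rangle+\langle\Delta a_n+\rho e_n,h_n\rangle+\rho\langle h_n,r_n\rangle=-\langle\Delta a_n,e_n\rangle+\rho\|r_n\|^2-\rho\|e_n\|^2.$$
We arrive at
$$\begin{aligned}\Delta E_n\le{}&\langle\pi_n,d_n\rangle-\mu(\ell-\tfrac12-\nu)\|r_n\|^2-\left[\nu\mu\|e_n\|^2+\langle\Delta a_n,e_n\rangle+\tfrac{1+2\nu}{2\kappa\mu}\|\Delta a_n\|^2\right]\\&-\tfrac{1-\gamma}2\|\Delta r_n\|^2-(1-|\delta|)\|b_n\|^2-\tfrac{\nu\rho^2}{1+\rho}\Gamma_n+\mathrm{err}_n .\end{aligned}$$
In the variables $\mu^{1/2}e_n$ and $\mu^{-1/2}\Delta a_n$, the bracket has coefficients independent of $\gamma$. It is positive definite because $\kappa<2\nu(1+2\nu)$. For $\gamma\le1/2$, the negative terms thus dominate a multiple of $Q_n$ that is independent of $\gamma$. They absorb $C_0\sqrt\gamma\,Q_n$ once $\gamma$ is small.

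This proves the first condition in (3.4), with
$$D_n=\|r_n\|^2+\|e_n\|^2+\|b_n\|^2+\Gamma_n.$$
The second condition holds for small $\gamma$, since $U_n\ge-\frac\varepsilon2\|r_n\|^2$ and $\frac12\|h_n\|^2-\nu\langle h_n,v_n\rangle\ge-\frac{\nu^2}2\|v_n\|^2$ give $E_n\ge K_n/2$. The third follows from the definition of $E_n$. The required smallness of $\gamma$ depends only on $\delta$ and $\kappa$, so Step 2 proves the first half of (a).

**Step 5: From a periodic orbit to a cycling run.** Regard $\mathbb C$ as a real Euclidean plane. For $\zeta=e^{i\omega}\ne1$, put
$$Y(\omega)=\frac{\gamma\zeta}{|1-\zeta|^2(1+\delta\zeta^{-1})}-(1-\gamma)=\frac\mu{\omega^2}\left(1+i\ell\omega+O(\omega^2)\right)-(1-\gamma).\tag{3.13}$$
The expansion holds as $\omega\to0$, with a remainder that depends only on $\delta$. Direct substitution shows that
$$\tilde r_n=\zeta^n,\qquad\tilde p_n=Y(\omega)\zeta^n,\qquad\tilde x_n=\tilde p_n+\tilde r_n,\qquad\tilde z_n=(1-\gamma)\tilde x_n+\gamma\tilde p_n\tag{3.14}$$
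satisfy $\tilde x_{n+1}=\tilde z_n+(1-\delta)\Delta\tilde z_n+\delta\Delta\tilde z_{n-1}$. The same holds for scalar multiples and direct sums of these modes.

Consider such a nonconstant periodic solution in $X=\mathbb C$ or $X=\mathbb C^2$. Suppose that $f,g$ satisfy (A1) on $X$, that $g$ has a compact domain on which it is bounded, and that
$$T^mx=\tilde p_n\quad\text{for all $x$ near $\tilde x_n$ and all $n$.}\tag{3.15}$$
We claim that the parameters are cycling. Note that $\tilde x_n\notin S_*$, since $\tilde p_n\ne\tilde x_n$. The difficulty is to reach the orbit from the initialization of Algorithm 1 with arbitrary sequences satisfying (C1). We use one extra coordinate for this.

First run the recursions of Algorithm 1 in $X$ from $x_1=0$, with $w_n=(1-\alpha_n)x_n$ and with $p_n$ *prescribed* to be $\tilde p_n$. Lemma 2.3 with $t=1-\gamma$ gives $x_n-\tilde x_n\to0$. By (3.15), there is $n_0$ such that $T^mw_n=\tilde p_n$ for all $n>n_0$. Put $u_{n,0}=w_n$. For $1\le j\le m$, put $u_{n,j}=T^jw_n$ if $n>n_0$, and $u_{n,j}=\tilde p_n$ otherwise.

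Next run the algorithm on $\mathbb R$ from the point $1$, with $\varphi(y)=y^2/2$ and with $T$ replaced by $y\mapsto ty$. For $t\in(0,1)$, this is the proximal map of $\frac\lambda2y^2$, where now $\lambda=1/t-1$. Let $y_{n,j}$ be the point reached after $j$ inner steps of iteration $n$. By (C1), it is a polynomial in $t$ of degree exactly $m(n-1)+j$.

We may therefore fix $t\in(0,1)$ so that the numbers $y_{n,j}$, for $n\ge1$ and $1\le j\le m$, are nonzero and distinct. They tend to $0$ by Lemma 2.3, so each has positive distance from the set of the others.

On $X\times\mathbb R$, set $g_0(u,y)=g(u)+\frac\lambda2y^2$ and $P_{n,j}=(u_{n,j},Ry_{n,j})$. For $n\le n_0$ and $1\le j\le m$, let $l_{n,j}$ be the affine function that agrees with $g_0$ at $P_{n,j}$ and has slope
$$\big(u_{n,j-1}-\nabla f(u_{n,j-1})-u_{n,j},\ \lambda Ry_{n,j}\big).\tag{3.16}$$
Then $(g_0-l_{n,j})(u,y)\ge\frac\lambda2(y-Ry_{n,j})^2-C$, with $C$ independent of $R$. Let $g_1$ be the maximum of $g_0$ and these finitely many affine functions. For large $R$, we have $g_1=g_0$ on $X\times\{0\}$ and at every $P_{n,j}$ with $j\ge1$.

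It follows that (3.16) belongs to $\partial g_1(P_{n,j})$ for every $n$. For $n\le n_0$ this holds by construction, and for $n>n_0$ it is already a subgradient of $g_0$. Thus the $P_{n,j}$ are the actual inner iterates of Algorithm 1 for $f(u)+g_1(u,y)$, started at $(0,R)$. The solution set of this problem is $S_*\times\{0\}$, and the run is asymptotic to $(\tilde x_n,0)$. This proves the claim.

**Step 6: Proofs of (d) and (b).** In both cases we take $f=0$, so the value of $\varepsilon$ is irrelevant.

If $\delta<-1/3$, then $0<\ell<1/2$. By (3.13), $|\arg Y(\omega)|<\omega/2$ for $\omega=2\pi/N$ and large $N$. In (3.14), the vector $\tilde r_n$ then lies in the interior of the normal cone at $\tilde p_n$ to the regular polygon $\operatorname{conv}\{\tilde p_k\}$. Taking $g$ to be the indicator of this polygon gives (3.15), which proves (d).

For (b), let $\gamma\to0$ and choose $\omega=2\pi/N$ with $\mu/\omega^2\to8$. Then $Y_1:=Y(\omega)\to7$ and $Y_2:=Y(2\omega)\to1$. Define three curves in $\mathbb C^2$ by their coordinates
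$$p_j(t)=Y_je^{ijt},\qquad q_j(t)=(Y_j+\tfrac13+i\tau_j)e^{ijt},\qquad x_j(t)=(Y_j+1)e^{ijt}\qquad(j=1,2).$$
Choose real numbers $\tau_1,\tau_2$ so that the two functions
$$t\mapsto\langle x(0)-q(0),q(t)-q(0)\rangle,\qquad t\mapsto\langle q(0)-p(0),p(t)-p(0)\rangle\tag{3.17}$$
have zero derivative at $0$. These conditions are affine in $(\tau_1,\tau_2)$ and converge to the nonsingular system $8\tau_1+4\tau_2=7\tau_1+2\tau_2=0$. They can therefore be met with $\tau_j\to0$.

Each function in (3.17) converges in $C^2$ to a combination of $\cos t-1$ and $\cos2t-1$ with positive coefficients. For small $\gamma$, both are thus negative outside $2\pi\mathbb Z$. For small $\gamma$ we also have
$$\max_t\langle x(0)-q(0),p(t)-q(0)\rangle<-\tfrac13,\qquad\max_t\langle q(0)-p(0),q(t)-p(0)\rangle<\tfrac13,$$
because these maxima tend to $-4/9$ and $2/9$.

Sample the curves at $t=n\omega$ to obtain $\tilde p_n,\tilde q_n,\tilde x_n$. Let $g$ be the largest convex function with $g(\tilde p_k)\le0$ and $g(\tilde q_k)\le1/3$ for all $k$. For $x$ near $\tilde x_n$, the affine functions
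$$\tfrac13+\langle x-\tilde q_n,\cdot-\tilde q_n\rangle\qquad\text{and}\qquad\langle\tilde q_n-\tilde p_n,\cdot-\tilde p_n\rangle$$
obey these bounds, by the inequalities above and rotational symmetry. They support $g$ at $\tilde q_n$ and $\tilde p_n$, respectively. Hence $Tx=\tilde q_n$ and $T\tilde q_n=\tilde p_n$. This is (3.15), and (b) follows.

**Step 7: Cycling in (a).** Let $\varepsilon=\kappa\mu$, where $\kappa>2\ell(2\ell-1)$ is fixed. We use a fast mode of frequency $\omega$ and a slow mode of frequency $\omega_0$. In $\mathbb C^2$, put
$$\tilde r_n=(e^{in\omega},\varrho e^{in\omega_0}),\qquad\tilde a_n=(ae^{in\omega},\varrho a_0e^{in\omega_0}),$$
where $a,a_0\in\mathbb C$ and $\varrho>0$ will be chosen below. Define $\tilde p_n$ and $\tilde x_n$ in each mode as in (3.14), and let $\tilde q_n=\tilde x_n-\tilde a_n/\varepsilon$. Our aim is to make
$$\Sigma_f(k)=\langle\tilde a_n,\tilde q_n-\tilde q_{n+k}\rangle,\qquad\Sigma_g(k)=\langle\tilde r_n-\tilde a_n,\tilde p_n-\tilde p_{n+k}\rangle$$
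positive whenever $k$ is not a multiple of the period. Set
$$Z_f(\omega,a)=\bar a\,(Y(\omega)+1)-|a|^2/\varepsilon,\qquad Z_g(\omega,a)=(1-\bar a)Y(\omega).$$
For $\bullet\in\{f,g\}$, we then have
$$\Sigma_\bullet(k)=\operatorname{Re}\big[Z_\bullet(\omega,a)(1-e^{ik\omega})\big]+\varrho^2\operatorname{Re}\big[Z_\bullet(\omega_0,a_0)(1-e^{ik\omega_0})\big].\tag{3.18}$$

*The fast mode.* The function $\tau\mapsto\ell-\tau+\ell\tau^2/\kappa$ is unbounded above. Its minimum $\ell-\kappa/(4\ell)$ is less than $1/2$ precisely because $\kappa>2\ell(2\ell-1)$. We can therefore fix $\tau\in\mathbb R$ and $\eta>0$ with
$$\chi:=\ell-\tau+\ell\tau^2/\kappa+4\ell\eta\in(-\tfrac12,\tfrac12).$$
Let $\gamma\to0$. Choose $\omega\in2\pi\mathbb Q$ with $\omega/\gamma^{2/3}\to1$, and put $a=i\tau\mu/\omega$. Then $a\to0$ and $\omega^2/\mu\to0$. Write $Z_\bullet=Z_\bullet(\omega,a)$. From (3.13) and $Z_f+Z_g=Y(\omega)+\bar a-|a|^2/\varepsilon$, we get
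$$\frac{\omega^2}\mu Z_f\to-\frac{\tau^2}\kappa,\qquad\frac{\omega^2}\mu Z_g\to1,\qquad\frac\omega\mu\operatorname{Im}(Z_f+Z_g)\to\ell-\tau.\tag{3.19}$$
Define
$$A_f=\mu\Big(\frac{\tau^2}{2\kappa}+\eta\Big),\qquad A_g=\mu\eta,\qquad B_f=-\omega\operatorname{Im}Z_f,\qquad B_g=2\ell(A_f+A_g)-B_f,$$
and
$$W_\bullet(k)=\operatorname{Re}Z_\bullet\,(1-\cos k\omega)+\operatorname{Im}Z_\bullet\,\sin k\omega+A_\bullet k^2+B_\bullet k .$$
Use (3.19) together with $1-\cos t\le t^2/2$ and $|\sin t-t|\le t^2$. Uniformly in the integer $k\neq0$,
$$W_f(k)\ge\mu(\eta-o(1))k^2,\qquad W_g(k)\ge\mu\Big[\frac{1-\cos k\omega}{\omega^2}+\chi k+(\eta-o(1))k^2\Big].$$
For $|k|\ge1/\eta$, the bracket is at least $(\eta/2-o(1))k^2$. For each of the finitely many other $k\ne0$, it tends to $(\frac12+\eta)k^2+\chi k>0$. Thus, for all small $\gamma$,
$$W_f(k)>0\quad\text{and}\quad W_g(k)>0\qquad\text{for all }k\in\mathbb Z\setminus\{0\}.\tag{3.20}$$
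Fix such a $\gamma$, small enough that also $\varepsilon<1/2$.

*The slow mode.* This mode supplies the polynomial part of $W_\bullet$. Let $\omega_0=2\pi/N$, where $N\to\infty$ through integers with $N\omega\in2\pi\mathbb Z$. Put $a_0=t_1+it_2\omega_0$, with $\varrho,t_1,t_2$ determined by
$$\varrho^2\mu=2(A_f+A_g),\qquad t_1=\frac{A_f}{A_f+A_g}\ge\frac12,\qquad\varrho^2\mu(\ell t_1-t_2)=B_f .$$
By (3.13) and the definition of $B_g$,
$$\varrho^2\omega_0^2\operatorname{Re}Z_\bullet(\omega_0,a_0)\to2A_\bullet,\qquad\varrho^2\omega_0\operatorname{Im}Z_\bullet(\omega_0,a_0)\to B_\bullet .$$
Hence (3.18) gives $\Sigma_\bullet(k)\to W_\bullet(k)$ for each fixed $k$. For $|k|\le N/2$, we have $1-\cos k\omega_0\ge2k^2\omega_0^2/\pi^2$. So for large $N$,
$$\Sigma_\bullet(k)\ge\tfrac2{\pi^2}A_\bullet k^2-C(1+|k|),$$
with $C$ independent of $N$ and $k$. This is positive beyond a fixed value of $|k|$, and (3.20) handles the remaining $k$. For large $N$, we conclude that $\Sigma_f(k)>0$ and $\Sigma_g(k)>0$ for all $k\notin N\mathbb Z$.

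*The functions.* Let $\mathcal Q=\operatorname{conv}\{\tilde q_k\}$ and $\mathcal P=\operatorname{conv}\{\tilde p_k\}$. Take $f=\frac\varepsilon2\operatorname{dist}(\cdot,\mathcal Q)^2$, and let $g$ be the indicator of $\mathcal P$.

Since $\Sigma_f>0$, the point $\tilde x_n$ projects onto $\mathcal Q$ at $\tilde q_n$, so $\nabla f(\tilde x_n)=\tilde a_n$. Since $\Sigma_g>0$, every point near $\tilde x_n-\tilde a_n$ projects onto $\mathcal P$ at $\tilde p_n$. Thus (3.15) holds with $m=1$, and Step 5 provides a cycling run.

Both polytopes contain $0$, the average of their vertices, so $F_*=0$. Finally,
$$\langle\tilde a_n,\tilde p_n-\tilde q_n\rangle=\varepsilon^{-1}\|\tilde a_n\|^2-\langle\tilde a_n,\tilde r_n\rangle\ge\varrho^2t_1(t_1/\varepsilon-1)>0 .$$
Hence $\tilde p_n\notin\mathcal Q$, and the run satisfies $F(p_n)\ge\min_kf(\tilde p_k)>0$. This completes the proof. □

**Remark 3.4.** Quadratic test problems cannot reveal this instability. Let $f$ and $g$ be convex quadratics on $\mathbb R^d$ with $F$ strongly convex, let $\varepsilon\le1$, and let $\varphi=\frac12\|\cdot\|^2$. The linear part $(I+\nabla^2g)^{-1}(I-\nabla^2f)$ of $T$ is diagonalizable, with eigenvalues in $[0,1)$. Lemma 2.3 then gives $x_n\to x^*$ for every $\gamma$, under (C1) alone.

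## 4. Application: The parameters of DIPGM-VA

The classifier in [1] is trained with $m=2$, $c=1/L_f$ and $\gamma_n=0.9n/(n+1)$. While the safeguard is inactive, the inertial coefficients are $\theta_n=n/(n+1)$ and $\delta_n=-1/n^2$. During the 500 reported iterations, the safeguard affects only inertial terms of norm above $7\times10^5$, whereas the computed weight vector has norm $0.35$. Algorithm 1 is therefore the natural model for those experiments.

The limiting parameters are $(m,\gamma,\delta,\varepsilon)=(2,0.9,0,1)$. They are accelerating by Theorem 3.3(c), since $\kappa_2=3/4<0.9$. For example, take
$$\gamma_n=0.9,\qquad\theta_n=\frac n{n+4},\qquad\delta_n=-\frac1{n^2},\qquad\alpha_n=\frac1{(n+1)^2}.$$
Then the safeguard can be removed, and every $c\in(0,1.3/L_f)$ gives $x_n\to x^*$ and $F(p_n)-F_*=o(1/n^2)$. The exact sequences of [1] do not satisfy (C2) and (C3), so we claim this rate only for the modified sequences.

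The sequences of [1] do satisfy (C1). If $0.9$ is replaced by a sufficiently small positive number, Theorem 3.3(b) produces a cycle at every step size. The convergence theorem of [1] permits this replacement, so it becomes false when its safeguard is deleted.

The theorem also limits the use of a negative second coefficient. For $m=2$, $\gamma=0.9$ and $c=1/L_f$, acceleration holds when $\delta>(4-\sqrt{21})/5\approx-0.117$, and cycling occurs when $-1/2<\delta<-1/3$. For $m=1$, the constant $\Theta(\delta)$ increases from $0$ to $2$ on $[-1/3,0]$. Under strong averaging, a persistent negative coefficient therefore shrinks the range of safe step sizes.

## 5. Conclusions

FISTA-type momentum does not tolerate arbitrary averaging of the forward–backward operator. With one forward–backward step, the boundary between accelerated strong convergence and cycling is $cL_f\sim\Theta(\delta)\gamma$ as $\gamma\to0$. With two steps, sufficiently strong averaging leaves no safe step size, although the mild averaging used in [1] is compatible with acceleration.

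The sharp law is asymptotic. We have not computed $\gamma_0$ or $\gamma_1$, and the exact boundary at a fixed $\gamma$ remains open. It would also be interesting to know whether cycling can occur for LASSO problems.

## References

1. S. Suantai, K. Janngam, Double-inertial bilevel optimization for hybrid deep learning: Accelerating chest X-ray classification, *AIMS Math.*, **11** (2026), 20502–20534.
2. A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.*, **241** (2000), 46–55.
3. S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, *SIAM J. Optim.*, **27** (2017), 640–660.
4. Y. Shehu, P. T. Vuong, A. Zemkoho, An inertial extrapolation method for convex simple bilevel optimization, *Optim. Methods Softw.*, **36** (2021), 1–19.
5. Y. Nesterov, A method for solving the convex programming problem with convergence rate $O(1/k^2)$, *Dokl. Akad. Nauk SSSR*, **269** (1983), 543–547.
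6. A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.*, **2** (2009), 183–202.
7. H. Attouch, J. Peypouquet, The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$, *SIAM J. Optim.*, **26** (2016), 1824–1834.
8. Y. Shehu, Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent, *arXiv Preprint*, 2026, arXiv:2611.40145.
9. O. S. Iyiola, Y. Shehu, Convergence results of two-step inertial proximal point algorithm, *Appl. Numer. Math.*, **182** (2022), 57–75.
10. F. Iutzeler, J. M. Hendrickx, A generic online acceleration scheme for optimization algorithms via relaxation and inertia, *arXiv Preprint*, 2016, arXiv:1603.05398.
11. H. Attouch, A. Cabot, Convergence of a relaxed inertial forward–backward algorithm for structured monotone inclusions, *Appl. Math. Optim.*, **80** (2019), 547–598.
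12. A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus, M. Zaheer, Understanding outer optimizers in Local SGD: Learning rates, momentum, and acceleration, *arXiv Preprint*, 2025, arXiv:2509.10439.
13. W. Su, S. Boyd, E. J. Candès, A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights, *J. Mach. Learn. Res.*, **17** (2016), 1–43.
14. G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control*, **6** (1968), 89–108.
15. L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.*, **26** (2016), 57–95.
16. B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, *arXiv Preprint*, 2023, arXiv:2307.11291.
17. S. Pokutta, B. Stellato, The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization, *arXiv Preprint*, 2026, arXiv:2610.15125.
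18. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Springer, 2017.
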